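# Exact Asymptotic Size of Asymptotically Optimal Hypothesis Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholds for tests with optimal error exponents are commonly read off the chi-square limit of the test statistic. That limit concerns one fixed null distribution, whereas a composite null hypothesis calls for control of the worst case. We determine the limit of the worst-case false alarm probability of the robust goodness of fit test, for every moment class on a finite alphabet and every threshold. With $d$ moment constraints, the limit equals the chi-square value if and only if the origin is not a convex combination of $d$ or fewer values of the constraint function. Otherwise it is strictly larger at every threshold. We extend this criterion to compact alphabets. We also show that the likelihood ratio tests for homogeneity and for tree models always exceed their nominal level in the limit.

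## I. INTRODUCTION

A robust test is meant to keep its false alarm probability small for a whole class of distributions. The standard example extends Hoeffding's test [2] to a class $\mathbb P$ defined by $d$ moment constraints [3]. Let $T_n$ be $2n$ times the divergence from the empirical distribution to $\mathbb P$, and let $F_d$ be the chi-square distribution function. Unnikrishnan and Huang [1, Theorem II.3] proved that

$$\sup_{\pi\in\mathbb P}\ \lim_{n\to\infty}P_\pi\{T_n>\eta\}=1-F_d(\eta).\tag{1}$$

In an experiment $n$ is given and $\pi$ is unknown. The quantity to be controlled is therefore the *size*

$$\alpha_n(\eta):=\sup_{\pi\in\mathbb P}P_\pi\{T_n>\eta\},$$

for which (1) gives only an asymptotic lower bound. We prove that $\alpha_n(\eta)$ converges, identify its limit, and decide exactly when the supremum and the limit in (1) can be exchanged. We then treat Gutman's homogeneity test [4] and the Chow–Liu statistic [5] in the same way.

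The limit behind (1) is a form of Owen's theorem on empirical likelihood [6], which extends to triangular arrays with nondegenerate covariance [7]. For a simple null hypothesis, rates of convergence are known [8], [9], but they deteriorate as letters become rare. Second-order error exponents are derived from chi-square limits in [10]. Finite-sample inequalities such as [11], [12] hold uniformly over the null hypothesis but are only upper bounds. For instance, [12] gives $\alpha_n(\eta)\le2e^{-\eta/2}$ when $d=1$.

The closest work is that of Loh [13] and Loh and Yu [14], who used Poisson limits to bound the limiting size of tests of independence. Computing a size along drifting null distributions is a general method; see [15]. The main difficulty here is to prove strict inequality at *every* threshold. Formally, Williams' correction term [16] has the required sign. For discrete data, however, lattice effects can be as large as that term or larger [17]. We remove them by averaging over the sample size, using Hlawka's lattice point method [18] and van der Corput's estimates.

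Section II states two lemmas and applies them to each test. Section III gives numerical examples and Section IV concludes. The longer proofs are in the appendix.

**Notation:** We write $\pi(f)=\sum_z\pi(z)f(z)$, and $Z_\pi$ is the support of $\pi$. The number of occurrences of the letter $z$ is $N_z$, and $\Gamma_n=N/n$. For a nonnegative vector, $|x|$ is the sum of its entries. A chi-square variable with $d$ degrees of freedom is written $\chi_d^2$, with density $f_d$ and with $\chi^2_0=0$. Variables added together in a limit law are independent. We put $e(x)=\exp(2\pi ix)$ and $0\log0=0$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constant factors.

## II. WEAK CONVERGENCE RESULTS AND WORST-CASE ERROR PROBABILITIES

When the null distribution changes with $n$, some letters may be observed only a bounded number of times. In each problem below, such letters can contribute a Hoeffding statistic with a Poisson sample size. We study that statistic first.

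Fix a distribution $\nu$ with full support on $\{0,\dots,m\}$, where $m\ge1$. Define

$$G(x)=\sum_{i=0}^m x_i\log\frac{x_i}{|x|\nu_i},\qquad b=\frac16\Big(\sum_{i=0}^m\frac1{\nu_i}-1\Big)>0 .$$

Let $S_n=2nD(\Gamma_n\|\nu)=2G(N)$ for $n$ observations from $\nu$. Let $Y_t=2G(M)$, where the $M_i$ are independent Poisson variables with means $t\nu_i$. We call $\nu$ rational if all its entries are rational.

**Lemma II.1.** *(i) If $\varphi$ is smooth on $[0,\infty)$ with bounded derivatives of every positive order, then*

$$E\varphi(S_n)=\int\varphi\,dF_m+\frac b{2n}\int\varphi\,d(F_{m+2}-F_m)+O(n^{-3/2}).$$

*(ii) Let $\omega\ge0$ be smooth and supported in $(1,2)$, with $\int\omega(v)\,dv/v=1$. There is a sequence $t\to\infty$, depending only on $\nu$, along which*

$$\sum_n\omega(n/t)\big(P\{S_n\le\eta\}-F_m(\eta)\big)\tag{2}$$

*is bounded uniformly for $\eta$ in compact subsets of $(0,\infty)$. Along this sequence (2) converges to $\frac b2(F_{m+2}(\eta)-F_m(\eta))$ for every $\eta>0$, except possibly when $m=1$ and both $\nu$ and $\eta$ are rational.*

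The next lemma has no exceptional case.

**Lemma II.2.** *Let $\ell\ge0$ and $d=\ell+m$. For every $\eta>0$,*

$$\limsup_{t\to\infty}\ t\Big[P\{\chi^2_\ell+Y_t>\eta\}-\big(1-F_d(\eta)\big)\Big]\ \ge\ \frac b2\big(F_d(\eta)-F_{d+2}(\eta)\big)>0 .$$

### A. Robust goodness of fit tests

Let $Z$ be finite, let $\psi:Z\to\mathbb R^d$, and let $\mathbb P=\{\pi:\pi(\psi)=0\}$. We assume only condition (A2) of [1]:

**(A)** The origin is interior to the convex hull of $\psi(Z)$.

Then $\mathbb P$ has a member with full support, and

$$\mathcal R=\{r\in\mathbb R^d:1+r^T\psi(z)\ge0\text{ for all }z\}$$

is a compact convex neighborhood of the origin. By the duality formula of [3], also stated in [1, (51)],

$$T_n:=2n\inf_{\pi\in\mathbb P}D(\Gamma_n\|\pi)=2\max_{r\in\mathcal R}\sum_zN_z\log(1+r^T\psi(z)).\tag{3}$$

For $\pi\in\mathbb P$, let $L_\pi$ be the linear span of $\psi(Z_\pi)$. Its dimension is the number $d_\pi$ of [1]. Call $\mathbb P$ *regular* if $d_\pi=d$ for all $\pi\in\mathbb P$, and *degenerate* otherwise. By Carathéodory's theorem, $\mathbb P$ is degenerate exactly when the origin is a convex combination of $d$ or fewer of the vectors $\psi(z)$.

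Call $(L,\lambda)$ *admissible* if $L=L_\pi$ for some $\pi\in\mathbb P$, and $\lambda\in[0,\infty)^Z$ satisfies $\sum_z\lambda_z\psi(z)\in L$. With independent Poisson variables $M_z$ of means $\lambda_z$, put

$$T_{L,\lambda}=\chi^2_{\dim L}+2\max_{r\in\mathcal R\cap L^\perp}\sum_zM_z\log(1+r^T\psi(z)).\tag{4}$$

Our main result follows. The limits found in [1, Theorem II.3] correspond to $\lambda=0$.

**Theorem II.3.** *Suppose (A) holds.*

*(i) Let $\pi_n\in\mathbb P$. Every subsequence has a further subsequence along which, for some admissible pair,*

$$P_{\pi_n}\{T_n>\eta\}\to P\{T_{L,\lambda}>\eta\}\quad\text{for all }\eta .$$

*Every admissible pair arises in this way along a full sequence.*

*(ii) For every $\eta>0$,*

$$\lim_{n\to\infty}\ \sup_{\pi\in\mathbb P}P_\pi\{T_n>\eta\}=\max_{(L,\lambda)\ \mathrm{admissible}}P\{T_{L,\lambda}>\eta\}.\tag{5}$$

*(iii) If $\mathbb P$ is regular, the limit (5) equals $1-F_d(\eta)$ for every $\eta>0$. If $\mathbb P$ is degenerate, it is strictly greater than $1-F_d(\eta)$ for every $\eta>0$.*

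The theorem also shows how to repair the test without evaluating (5). Let $\hat L_n$ be the span of those $\psi(z)$ for which $N_z\ge\log n$.

**Corollary II.4.** *Fix $\alpha\in(0,1)$. Compare $T_n$ with $F_d^{-1}(1-\alpha)$ if $\hat L_n=\mathbb R^d$, and with $\log n$ otherwise. Under (A), the size of this test converges to $\alpha$.*

The criterion in (iii) does not depend on the alphabet being finite. For a general alphabet, define $T_n$ by the right side of (3), and define degeneracy by the convex combination condition.

**Proposition II.5.** *Let $Z$ be a compact metric space, let $\psi$ be continuous, and suppose (A) holds.*

*(i) If $\mathbb P$ is regular, then $\alpha_n(\eta)\to1-F_d(\eta)$. Otherwise $\liminf_n\alpha_n(\eta)>1-F_d(\eta)$ for every $\eta>0$. The second case always occurs when $Z$ is connected.*

*(ii) Suppose $\psi$ vanishes somewhere. For a finite measure $\lambda$ on $Z$, let $T^\lambda$ be the statistic computed from a Poisson process of intensity $\lambda$. Then*

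$$\alpha_n(\eta)\to\sup_{\lambda:\,\lambda(\psi)=0}P\{T^\lambda>\eta\}$$

*at every continuity point of the right side.*

Part (ii) covers testing the mean of a distribution on a convex body. The three results above are proved in the appendix.

### B. Homogeneity testing

Consider $m+1$ independent strings of lengths $n\nu_0,\dots,n\nu_m$, where $n$ runs through the values that make these lengths integers. Under the null hypothesis all letters are drawn from one unknown distribution $\mu$ on a finite alphabet $Z$ with $|Z|\ge2$. Let $\Gamma^j$ be the type of string $j$, let $\bar\Gamma$ be the pooled type, and let $N_{jz}$ be the counts. The likelihood ratio statistic is

$$U_n=2\sum_jn\nu_jD(\Gamma^j\|\bar\Gamma)=\sum_z2G(N_{\cdot z}).\tag{6}$$

For $m=1$ this is Gutman's statistic, whose limit for fixed $\mu$ is given in [1, Theorem II.6]. Put $d=m(|Z|-1)$ and $Y_\infty=\chi^2_m$.

**Theorem II.6.** *For every $\eta>0$,*

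$$\lim_n\sup_\mu P_\mu\{U_n\ge\eta\}=\max_{t_1,\dots,t_{|Z|-1}\in[0,\infty]}P\Big\{\sum_iY_{t_i}\ge\eta\Big\}>1-F_d(\eta).\tag{7}$$

*The constant $\kappa=\sup_tEY_t/m$ is finite and greater than one. If $\eta=cd$ and $|Z|\to\infty$, the limit in (7) tends to one for $c<\kappa$ and to zero for $c>\kappa$.*

A chi-square threshold at a fixed level is $d+O(\sqrt d)$. Its limiting size therefore tends to one as the alphabet grows.

**Proof:** Pass to a subsequence with $\mu_n\to\mu$ and $n\mu_n(z)\to t_z\in[0,\infty]$. The set $H=\{z:t_z=\infty\}$ is nonempty. The columns $N_{\cdot z}$ with $z\notin H$ converge jointly in total variation to independent Poisson vectors. Their terms in (6) become $Y_{t_z}$.

Condition on these columns. By Lindeberg's theorem, the variables

$$W_{jz}=\frac{N_{jz}-n\nu_j\mu_n(z)}{\sqrt{n\nu_j\mu_n(z)}},\qquad z\in H,$$

converge to a centered Gaussian array with covariance $I\otimes(I-\sqrt\mu\sqrt\mu^T)$. Taylor expansion gives

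$$2G(N_{\cdot z})=\|(I-\sqrt\nu\sqrt\nu^T)W_{\cdot z}\|^2+o_P(1).$$

The letters of $H$ thus contribute an independent $\chi^2_{m(|H|-1)}$.

If $|H|>1$, the limit law is continuous. If $|H|=1$, the contribution of $H$ is nonnegative and $o_P(1)$. In both cases $P\{U_n\ge\eta\}$ converges to the corresponding probability for the limit law. Every choice of $t_1,\dots,t_{|Z|-1}$ occurs along a full sequence. This proves the equality in (7).

For the inequality, make all but one of the $t_i$ infinite and apply Lemma II.2.

Lemma II.1(i) gives $ES_n=m+b/n+o(1/n)$, so $EY_t>m$ for large $t$. Also, $S_n$ is at most twice Pearson's statistic, whose second moment is bounded in $n$. Hence $\sup_tEY_t^2<\infty$, and Chebyshev's inequality gives the last assertion. ∎

### C. Test for identifying variable dependency

Let $\mathcal T$ be a tree with vertex set $V$, where $|V|\ge3$, and let the observations take values in $Z^V$, where $|Z|\ge2$. Let $\hat Q$ be the Chow–Liu fit, which factorizes over $\mathcal T$ and has the same edge marginals as $\Gamma_n$. For a fixed Markov distribution with full support, $2nD(\Gamma_n\|\hat Q)$ converges to $\chi_d^2$, with $d$ given in [1, (46)].

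**Proposition II.7.** *For every $\eta>0$,*

$$\liminf_n\ \sup_\mu P_\mu\{2nD(\Gamma_n\|\hat Q)>\eta\}>1-F_d(\eta),$$

*where $\mu$ ranges over the distributions with full support that are Markov on $\mathcal T$.*

## III. NUMERICAL EXAMPLES

### A. Robust goodness of fit

Take $Z=\{-1,0,1\}$, $\psi(z)=z-c$, and the 5% threshold $\eta=3.841\ldots$ For $0<|c|<1$ the class is regular, and the limiting size is $0.05$.

For $c=0$ the limit laws include $Y_t$ with $\nu=(\frac12,\frac12)$. Enumeration gives the following values.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $P\{S_n>\eta\}$ | 1/4 | 1/8 | 1/16 | 1/32 | 1/8 | 9/128 |

Weighting them by the Poisson distribution with mean $3.5$ shows that the limiting size exceeds $0.094$.

### B. Homogeneity testing

The bound $0.094$ also applies to two binary strings of equal length. For equal lengths, the values $ES_1,\dots,ES_6$ are approximately $1.386$, $1.386$, $1.295$, $1.216$, $1.161$ and $1.124$. Taking $t=3$ gives $\kappa>1.18$. On large alphabets the chi-square threshold must therefore be raised by more than 18%.

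## IV. CONCLUSION AND FUTURE WORK

The chi-square limit gives the asymptotic size of the robust test precisely for regular moment classes. For degenerate classes, and for the homogeneity and tree tests, it understates the size at every threshold.

We have not obtained a rate of convergence in (5) or a closed form for its maximizer. For the tree test, and for degenerate compact alphabets on which $\psi$ has no zero, we have proved the strict inequality but have not determined the limit.

## APPENDIX

### A. Proof of Lemma II.1

*Step 1: the smooth part.* Extend the multinomial probability to real $x$ by

$$p(x)=\Gamma(n+1)\prod_i\frac{\nu_i^{x_i}}{\Gamma(x_i+1)},\qquad n=|x|.$$

For $\mu=x/n$ near $\nu$, Stirling's formula, which may be differentiated, gives

$$p(x)=(2\pi n)^{-m/2}\prod_i\mu_i^{-1/2}\,e^{-G(x)}\Big(1+\frac{1-\sum_i\mu_i^{-1}}{12n}+O(n^{-2})\Big).\tag{8}$$

Consider the measure $p(x)\,dx_1\cdots dx_m$ on the slice $|x|=n$, smoothly cut off to a fixed neighborhood of $\mu=\nu$. The Morse lemma gives coordinates in which $2D(\mu\|\nu)$ is the squared Euclidean norm. Expand the amplitude and the Jacobian to second order in these coordinates and integrate over spheres. The linear term drops out. Up to exponentially small mass, $2G$ then has density

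$$f_m(u)\Big(1+\frac{cu-b/2}{n}+O\big(n^{-3/2}(1+u^{3/2})\big)\Big)$$

for some constant $c$.

The derivatives of order $j$ of the cut-off function $p\,\varphi(2G)$ have $L^1$ norm $O(n^{-j/2})$ on the slice. For integer $n$, Poisson summation therefore shows that its lattice sum and its integral differ by $O(n^{-2})$. The part of $E\varphi(S_n)$ removed by the cutoff is exponentially small.

Taking $\varphi=1$ forces $c=b/(2m)$. This use of normalization follows [19]. Since $uf_m(u)=mf_{m+2}(u)$, we obtain (i). We also obtain, for real $n$,

$$\int_{|x|=n,\ 2G\le\eta}p=F_m(\eta)+\frac b{2n}\big(F_{m+2}(\eta)-F_m(\eta)\big)+O(n^{-3/2}).\tag{9}$$

Put $u=\eta/2$ and define

$$\mathcal D_t=\sum_{x\in\mathbb Z_+^{m+1},\,G(x)\le u}\omega(|x|/t)p(x)-\int_{G(x)\le u}\omega(|x|/t)p(x)\,dx .$$

We have $\sum_n\omega(n/t)=t\int\omega+o(1)$. By (9), part (ii) will follow if $\mathcal D_t$ is locally uniformly bounded in $u$, and tends to zero outside the exceptional case.

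*Step 2: the choice of $t$.* Put $R=\sqrt t$. If $\nu$ is rational, take any sequence $t\to\infty$.

Otherwise we may assume that $\theta=\nu_0/\nu_1$ is irrational. Take $R=q^2$, where $q$ runs through the denominators of the convergents of $\theta$. The preceding convergent $p'/q'$ satisfies

$$\frac1{2q}<|q'\theta-p'|<\frac1q .$$

By the best approximation property, any $q$ consecutive multiples of $\theta$ are $1/(2q)$-separated modulo one.

Consider the points $k\in\mathbb Z^{m+1}$ in any ball of radius $P\gtrsim1$ for which $\nu(k)$ lies in a given interval of length $\gamma$. Their number is

$$\lesssim P^m(1+\gamma).\tag{10}$$

In the irrational case, fixing $k_2,\dots,k_m$ and using the separation shows that it is also

$$\lesssim P^{m-1}(1+P/q)(1+q\gamma).\tag{11}$$

*Step 3: Poisson summation.* Write $x_i=\nu_i(tv+Ry_i)$, where $v\in\mathbb R$ and $\nu(y)=0$. Use the norm $\|y\|^2=\nu(y^2)$. On compact subsets of $\{v>0\}$,

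$$G=\frac{\|y\|^2}{2v}+O(1/R)$$

with all derivatives. By (8),

$$\omega(|x|/t)p(x)\,dx=t\,w_R(v,y)\,dv\,dy,$$

where $w_R\ge0$ and its derivatives are locally bounded uniformly in $R$. In these coordinates, the frequency $k\in\mathbb Z^{m+1}$ becomes

$$\xi_k=t(-a,\zeta),\qquad a=-\nu(k),\qquad \zeta=\frac{k-\nu(k)}R .$$

Let $\rho$ be a smooth probability density supported in the unit ball, and let $\rho_\epsilon$ be its rescaling to radius $\epsilon/t$. Put $g_u=w_R\mathbb I\{G\le u\}$ and $u_\pm=u\pm C\epsilon/t$. The functions $G$ and $w_R$ are uniformly Lipschitz. Hence, for a large constant $C$ and a fixed compact set $K$,

$$g_{u_-}*\rho_\epsilon-\frac{C\epsilon}t\mathbb I_K\ \le\ g_u\ \le\ g_{u_+}*\rho_\epsilon+\frac{C\epsilon}t\mathbb I_K .$$

Apply Poisson summation to the two convolutions. Up to an error $O(\epsilon)$, the quantity $\mathcal D_t$ lies between the values at $u'=u_-$ and $u'=u_+$ of

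$$t\sum_{k\ne0}\hat\rho(\epsilon\xi_k/t)\,\hat g_{u'}(\xi_k).\tag{12}$$

Near the support of $w_R$, the surface $\{G=u'\}$ converges smoothly to part of the paraboloid $\|y\|^2=2uv$. Its Gaussian curvature is bounded away from zero and its Gauss map is injective. Its outer normals $(-a,\zeta)$ satisfy $a>0$ and $a\asymp\|\zeta\|$. The divergence theorem and stationary phase [20, Section 7.7] give, uniformly in $R$ and $u'$,

$$\hat g_{u'}(\xi)=\Phi(\xi)+\overline{\Phi(-\xi)}+O(\|\xi\|^{-2-m/2}),\qquad \Phi(\xi)=\frac{A(\xi/\|\xi\|)\,e(-\xi\cdot X(\xi))}{\|\xi\|^{1+m/2}} .\tag{13}$$

Here $X(\xi)$ is the boundary point with outer normal $\xi$. The amplitude $A$ is uniformly smooth and is supported on the directions just described.

We now compute the phase. In the original coordinates, $X(\xi_k)$ is a point $x$ with $k=s\nabla G(x)$ for some $s=s(k)>0$. Since $\partial_iG=\log(x_i/(|x|\nu_i))$, we have

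$$\xi_k\cdot X(\xi_k)=u's,\qquad \nu(e^{k/s})=1 .$$

The second equation reads $s\log\nu(e^{R\zeta/s})=a$. It has at most one positive solution, by convexity. Expanding in $R/s$ and applying the implicit function theorem gives

$$s(k)=\frac{R^2\|\zeta\|^2}{2a}+\frac{R\,\nu(\zeta^3)}{3\|\zeta\|^2}+O(1).\tag{14}$$

The remainder is bounded, with all derivatives in $(a,\zeta)$, on compact subsets of $\{a>0,\ \zeta\neq0\}$.

*Step 4: low and high frequencies.* Group the terms of (12) dyadically according to $P=\|\xi_k\|/R$. Then $1\lesssim\|k\|\le P$ and $|\nu(k)|\le P/R$. By (10) and the rapid decay of $\hat\rho$, the remainder in (13) contributes

$$O_\epsilon(R^{-m/2}+R^{-2}\log R)=o(1).$$

Each main term has size $O(R^{1-m/2}P^{-1-m/2})$. Fix a small $\delta>0$. By (10) and the decay of $\hat\rho$, the terms with $P>R/\delta$ contribute $O_\epsilon(\delta)$.

Now let $P<\delta R$. A nonzero main term requires

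$$|\nu(k)|\asymp\|k\|/R\asymp P/R .\tag{15}$$

If $\nu$ is rational and $\delta$ is small, there is no such $k$.

If $\nu$ is irrational, (11) bounds the number of terms in a dyadic group by $O(P^{m+1}/R+P^{m-1})$. The first part contributes $O(\delta^{m/2})$ in total. The second contributes at most a constant times

$$R^{1-m/2}\sum_{P_0\le P\le\delta R}P^{m/2-2},$$

where $P$ is dyadic and $P_0$ is the smallest value that occurs. This tends to zero in each case:

- For $m\ge3$ it is $O(R^{-1/2})$.
- For $m=2$ it is $O(1/P_0)$. Here $P_0\to\infty$, because no fixed $k$ satisfies (15) for large $R$.
- For $m=1$, the separation in Step 2 and (15) give $P_0\gtrsim q$. The expression is then $O(q^{-1/2})$.

The range $\delta R\le P\le R/\delta$ remains. Its contribution is a sum of the form

$$R^{-m}\sum_kB(a,\zeta)\,e(-u's(k))\tag{16}$$

plus its complex conjugate. The function $B$ is uniformly bounded and has uniformly bounded variation on lines. It is supported in a fixed set $\{c\le a\le C,\ c\le\|\zeta\|\le C\}$. By (10), the sum (16) is $O_\delta(1)$.

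All these estimates are locally uniform in $u$. This proves the boundedness assertion. For convergence it suffices to show that (16) tends to zero for fixed $\epsilon$ and $\delta$, and then to let $\delta\to0$ and $\epsilon\to0$ in that order.

*Step 5: the remaining frequencies.* We use van der Corput's estimate [21, Theorems 5.11 and 5.13]. If $r\ge3$ and a real function satisfies $|\phi^{(r)}|\asymp\Lambda$ on an interval of length at most $J$, where $J\ge1$, then the sum over that interval satisfies

$$\Big|\sum_je(\phi(j))\Big|\lesssim J\Lambda^{1/(2^r-2)}+J^{1-2^{2-r}}\Lambda^{-1/(2^r-2)}.\tag{17}$$

We split (16) into progressions $k+jh$ and put $\phi(j)=u's(k+jh)$. In each case below, one step moves $(a,\zeta)$ by a distance $\asymp1/J$. By (10), only $O(R^m/J)$ progressions meet the support of $B$. By partial summation, it is enough to obtain a bound $o(J)$ on subintervals of each progression, after discarding a small proportion of the points.

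*Case 1: $\nu$ is irrational.* Take $h=(q',-p',0,\dots,0)$ and $J=q$. One step changes $(a,\zeta)$ by $(\dot a,\dot\zeta)$, where $|\dot a|\asymp1/q$ and $\|\dot\zeta\|\lesssim1/q$.

The vector $\zeta^*=\zeta-a\dot\zeta/\dot a$ is constant on a progression. There $\|\zeta\|^2/a$ equals $\|\zeta^*\|^2/a$ plus an affine function of $a$. Thus (14) gives

$$\phi^{(5)}=-60u'R^2\|\zeta^*\|^2\dot a^5a^{-6}+O(Rq^{-5}).$$

Fix $\beta>0$. If $\|\zeta^*\|\ge\beta$, then $|\phi^{(5)}|\asymp1/q$, and (17) is $o(q)$.

The region $\|\zeta^*\|<\beta$ is covered by $O(1/\beta)$ boxes of side $\beta$ in the coordinates $(a,\zeta)$. By (11), for large $R$ each box contains $O(\beta^{m+1}R^m)$ points. This region contributes $O(\beta^m)$ to (16). Let $\beta\to0$.

*Case 2: $\nu$ is rational and $m\ge2$.* Take a fixed integer vector $h\ne0$, supported on $\{0,1\}$, with $\nu(h)=0$. Take $J=R$. Now $a$ is constant on a progression, and (14) gives

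$$\phi'''=\tfrac13u'R^{-2}\big(\Psi(\zeta)+O(1/R)\big),\qquad\Psi(\zeta)=\partial_h^3\,\frac{\nu(\zeta^3)}{\nu(\zeta^2)} .$$

We claim that $\Psi$ is not identically zero. Suppose it were. Choose a real $\zeta$ supported on $\{0,1,2\}$, with $\nu(\zeta)=0$ and $\zeta$ not parallel to $h$. The ratio $\nu((\zeta+jh)^3)/\nu((\zeta+jh)^2)$ would be a polynomial in $j$. At a complex root $j$ of the denominator, the vector $w=\zeta+jh\ne0$ would then satisfy

$$\nu(w)=\nu(w^2)=\nu(w^3)=0 .$$

But $w$ takes at most three distinct nonzero values, each with positive weight. This contradicts the nonvanishing of the Vandermonde determinant.

Hence, within the annulus $c\le\|\zeta\|\le C$, the compact set $\{|\Psi|\le\beta\}$ has volume tending to zero with $\beta$. Covering it by balls and using (10) shows that its limiting contribution to (16) also tends to zero with $\beta$. Since $\Psi$ is a rational function, the rest of each progression consists of boundedly many intervals. On these $|\phi'''|\asymp R^{-2}$, and (17) is $O(R^{5/6})$.

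*Case 3: $\nu$ is rational, $m=1$, and $u$ is irrational.* Take $h$ and $J$ as in Case 2. The second term of (14) is now linear in $\zeta$, and $u'-u=O(R^{-2})$. Therefore $\phi$ is a quadratic polynomial with leading coefficient $u\nu(h^2)/(2a)$, plus a function of bounded variation.

Only finitely many values of $a$ occur, and all are rational. The leading coefficients thus form a fixed finite set of irrational numbers. Weyl's estimate for quadratic exponential sums gives $o(R)$, uniformly in the lower coefficients. ∎

### B. Proof of Lemma II.2

Put

$$\Delta_n=P\{\chi^2_\ell+S_n>\eta\}-(1-F_d(\eta)).$$

Then $\Delta_n\to0$. The expression in brackets in the lemma is $\Delta(t)=\sum_ne^{-t}t^n\Delta_n/n!$. Let $c_0=\frac b2(F_d(\eta)-F_{d+2}(\eta))$.

First exclude the case in which $\ell=0$, $m=1$ and $\nu$ is rational. We claim that, along the sequence of Lemma II.1,

$$\sum_n\omega(n/t)\Delta_n\to c_0 .\tag{18}$$

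For $\ell=0$ this is Lemma II.1(ii). For $\ell\ge1$, write

$$F_\ell(\eta-x)=\int_0^\eta\mathbb I\{x\le s\}f_\ell(\eta-s)\,ds .$$

Split the integral with a smooth cutoff in $s$ that equals one near $0$ and vanishes near $\eta$. The part near $0$ is a smooth function of $x$, and Lemma II.1(i) applies to it. For the other part, use Lemma II.1(ii) and dominated convergence; the exceptional thresholds form a null set. Convolution with $f_\ell$ turns $F_{m+2}-F_m$ into $F_{d+2}-F_d$. This proves (18).

Let $\gamma_n$ be a gamma variable with mean and variance $n+1$. Then

$$\int\omega(s/t)\Delta(s)\,ds=\sum_n\Delta_n\,E\omega(\gamma_n/t).$$

For $t/2\le n\le3t$, Taylor's theorem gives $E\omega(\gamma_n/t)=\omega(n/t)+O(1/t)$. The other values of $n$ contribute an exponentially small total. Since $\Delta_n\to0$, the integral converges to $c_0$. As $\int\omega(s/t)\,ds/s=1$, we conclude that $\limsup_s s\Delta(s)\ge c_0$.

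In the excluded case we use the familiar oscillation of binomial coverage probabilities [22]. The event $\{S_n\le\eta\}$ says that $N_0\in[x_-,x_+]$. Taylor expansion gives

$$x_\pm=n\nu_0+c\pm\sqrt{\eta n\nu_0\nu_1}+o(1),$$

with the same constant $c$ for both signs. By (8), (9) and the Euler–Maclaurin formula, there is a constant $C>0$ such that

$$\Delta_n=-Cn^{-1/2}\big(\#([x_-,x_+]\cap\mathbb Z)-(x_+-x_-)\big)+O(1/n).$$

Let $q$ be the denominator of $\nu_0$ in lowest terms. If $n$ is Poisson with mean $t$, then $n\nu_0\bmod1$ and $\sqrt n-\sqrt t$ are asymptotically independent. Their limits are uniform on $q^{-1}\mathbb Z/\mathbb Z$ and $\mathcal N(0,1/4)$, respectively.

Let $t\to\infty$ with $\sqrt{\eta t\nu_0\nu_1}\equiv y\pmod 1$. Then $\sqrt t\,\Delta(t)\to-C(g*\gamma)(y)$. Here $\gamma$ is a centered Gaussian density, and $g$ is the periodic function given for $y>0$ by

$$g(y)=q^{-1}\#([c-y,c+y]\cap q^{-1}\mathbb Z)-2y .$$

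The function $g$ has mean zero and is not zero almost everywhere. Gaussian convolution multiplies its Fourier coefficients by nonzero numbers, so $g*\gamma$ is negative somewhere. Thus $\limsup_t\sqrt t\,\Delta(t)>0$, which implies the assertion. ∎

### C. Proof of Theorem II.3

*Part (i).* Pass to a subsequence along which $n\pi_n(z)$ converges in $[0,\infty]$ for every $z$. Let $H\neq\emptyset$ be the set of letters with infinite limit. Let $\lambda_z$ be the limit for $z\notin H$, and put $\lambda_z=0$ on $H$. Let $L$ be the span of $\psi(H)$. The vector

$$\sum_{z\in H}n\pi_n(z)\psi(z)=-\sum_{z\notin H}n\pi_n(z)\psi(z)\tag{19}$$

is bounded and lies in $L$. Hence $\sum_z\lambda_z\psi(z)\in L$. A bounded change in the weights on $H$ makes the left side of (19) zero, and for large $n$ the changed weights remain positive. Normalizing them gives a member of $\mathbb P$ with support $H$. So $(L,\lambda)$ is admissible.

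The counts $(N_z)_{z\notin H}$ converge in total variation to $(M_z)_{z\notin H}$. If $L=\{0\}$, then $T_n$ is a fixed function of these counts, and the claim follows.

Suppose that $L\ne\{0\}$, and condition on fixed values of these counts. The operator

$$\Sigma_n=\sum_{z\in H}n\pi_n(z)\psi(z)\psi(z)^T$$

on $L$ has smallest eigenvalue tending to infinity. By (19), the sum $\sum_{z\in H}N_z\psi(z)$ has bounded conditional mean. Its conditional covariance is $(1+O(1/n))\Sigma_n+O(1/n)$. Lindeberg's theorem gives

$$W_n=\Sigma_n^{-1/2}\sum_{z\in H}N_z\psi(z)\xrightarrow{d}W\sim\mathcal N(0,I_L).$$

Also, $N_z/(n\pi_n(z))\to1$ in probability for $z\in H$. By Skorokhod's representation we may take these limits to be almost sure.

Write $r=\Sigma_n^{-1/2}v+r'$, with $v\in L$ and $r'\in L^\perp$. Split the objective in (3) as $A_n(v)+B(r)$, where $A_n$ collects the letters of $H$. The function $A_n$ is concave. Taylor expansion gives

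$$A_n(v)\to v^TW-\tfrac12\|v\|^2$$

uniformly on bounded sets. The function $B$ is concave, upper semicontinuous and bounded above on $\mathcal R$, with $B(0)=0$.

A maximizer satisfies $A_n(v)\ge-\max B$. By concavity, its component $v$ stays bounded. Every limit point of the maximizers therefore lies in $\mathcal R\cap L^\perp$, and

$$\limsup_n T_n\le\|W\|^2+2\max_{\mathcal R\cap L^\perp}B .$$

For the matching lower bound, let $r'$ attain the last maximum and take $r=\Sigma_n^{-1/2}W+(1-\delta)r'$. This point lies in $\mathcal R$ for large $n$. The function $B$ is continuous at $(1-\delta)r'$, where its value is at least $(1-\delta)B(r')$. Let $\delta\to0$.

Removing the conditioning gives $T_n\xrightarrow{d}T_{L,\lambda}$. This law is continuous, so its tail probabilities are the limits for every $\eta$.

Conversely, let $(L_\pi,\lambda)$ be admissible. We may set $\lambda=0$ on $Z_\pi$ without changing (4). Choose a real vector $c$, supported on $Z_\pi$, with $\sum_z(c_z+\lambda_z)\psi(z)=0$. For large $n$, the distribution

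$$\pi_n\ \propto\ n\pi+c+\lambda\tag{20}$$

belongs to $\mathbb P$ and produces the required limit.

*Part (ii).* Apply (i) to distributions that attain $\alpha_n(\eta)$ within $1/n$. This shows that $\limsup_n\alpha_n(\eta)=P\{T_{L,\lambda}>\eta\}$ for some admissible pair. By (20), $\liminf_n\alpha_n(\eta)$ is at least the corresponding probability for every admissible pair.

*Part (iii).* If $\mathbb P$ is regular, then $L=\mathbb R^d$ in every admissible pair, so $T_{L,\lambda}=\chi_d^2$.

Suppose $\mathbb P$ is degenerate. Choose $\pi\in\mathbb P$ for which $\ell=d_\pi$ is as large as possible subject to $\ell<d$. Put $L=L_\pi$ and $m=d-\ell$. Let $\bar\psi$ be the projection of $\psi$ onto $L^\perp$.

By (A), the origin is a convex combination of nonzero values of $\bar\psi$. Choose such a combination $\nu$ with minimal support. The vectors $\bar\psi(z)$, $z\in Z_\nu$, are then affinely independent. Construction (20) with $\lambda=\nu$ gives a member of $\mathbb P$ with support $Z_\pi\cup Z_\nu$. By the maximality of $\ell$, these vectors span $L^\perp$. Thus $|Z_\nu|=m+1$.

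It follows that $r\mapsto\nu\cdot(1+r^T\psi)$ is an affine bijection from $L^\perp$ onto the signed measures of mass one on $Z_\nu$. It maps $\mathcal R\cap L^\perp$ onto a set of probability distributions that contains a neighborhood of $\nu$.

Take $\lambda=t\nu$. Whenever $M/|M|$ lies in that neighborhood, the maximum in (4) equals $G(M)$. This fails with probability $O(e^{-ct})$ for some $c>0$. Hence

$$P\{T_{L,t\nu}>\eta\}=P\{\chi^2_\ell+Y_t>\eta\}+O(e^{-ct}).$$

By Lemma II.2, this exceeds $1-F_d(\eta)$ for some $t$. ∎

### D. Proof of Corollary II.4

Consider any subsequence as in Appendix C. If $L\ne\mathbb R^d$, then $\hat L_n\subseteq L$ with probability tending to one. Since $T_n$ is tight, the rejection probability tends to zero. If $L=\mathbb R^d$, then $T_n\xrightarrow{d}\chi_d^2$, and the rejection probability is at most $\alpha+o(1)$. A fixed $\pi\in\mathbb P$ with full support attains $\alpha$ in the limit. ∎

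### E. Proof of Proposition II.5

*Part (i).* If $\mathbb P$ is regular, Carathéodory's theorem shows that $\pi(\psi\psi^T)$ is nonsingular for every $\pi\in\mathbb P$. By weak compactness of $\mathbb P$, its smallest eigenvalue is bounded away from zero. The argument of Appendix C then applies to any sequence $\pi_n$, with $L=\mathbb R^d$, $B=0$ and $\Sigma_n=n\pi_n(\psi\psi^T)$. The law of large numbers for $\psi\psi^T$ replaces that for the counts.

If $\mathbb P$ is degenerate, choose a finite subalphabet that satisfies (A) and is still degenerate. Appendix C used only that $\mathcal R$ is a compact convex neighborhood of the origin on which $1+r^T\psi\ge0$. It therefore applies to the null distributions on this subalphabet, with the original $\mathcal R$.

Fenchel's theorem [23] states that every point in the convex hull of a compact connected subset of $\mathbb R^d$ is a convex combination of at most $d$ of its points. So $\mathbb P$ is degenerate when $Z$ is connected.

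*Part (ii).* Let $\psi(z_0)=0$. Under $\pi_n=\lambda/n+(1-\lambda(Z)/n)\delta_{z_0}$, the statistic converges to $T^\lambda$ in total variation. This gives the lower bound.

For the upper bound, it suffices to show that $T_{n'}-T_n\to0$ in probability, uniformly over $\pi\in\mathbb P$ and $|n'-n|\le n^{2/3}$. Here both statistics are computed from the same observation sequence. One may then replace $n$ by a Poisson sample size and take $\lambda=n\pi$.

Put $\Sigma=n\pi(\psi\psi^T)+KI$ for a large constant $K$. For either sample, let $S$ and $\hat\Sigma$ be the sums of $\psi$ and $\psi\psi^T$ over the observations. There is a constant $c>0$ such that the objective in (3) is at most $r^TS-c\,r^T\hat\Sigma r$ on $\mathcal R$. Moreover,

$$E\|\Sigma^{-1/2}S\|^2\le2d,\qquad E\|\Sigma^{-1/2}(\hat\Sigma-E\hat\Sigma)\Sigma^{-1/2}\|_F^2\le\frac{2d\max_z\|\psi(z)\|^2}K .$$

Thus $\hat\Sigma+KI\succeq\Sigma/4$ with probability $1-O(1/K)$. Since $\mathcal R$ is bounded and the maximum is nonnegative, on this event the maximizers satisfy $r^T\Sigma r=O_P(1)$, uniformly in $\pi$.

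Now sum over the observations by which the two samples differ. Both $\sum\|\Sigma^{-1/2}\psi\|^2$ and $\|\sum\Sigma^{-1/2}\psi\|^2$ have mean at most $dn^{-1/3}$. The two objectives therefore differ by $o_P(1)$, uniformly on each set $\{r^T\Sigma r\le C\}$. Letting $K\to\infty$ completes the proof. ∎

### F. Proof of Proposition II.7

Choose a leaf $v$, its neighbor $u$, and a letter $a$. Let $A=\{z\in Z^V:z_u=z_v=a\}$. Put $m=|A|-1\ge1$, and let $\nu$ be uniform on $A$. Let $\mu_n$ be uniform on $A$ and uniform on $A^c$, with $\mu_n(A)=t/n$. This distribution has full support and is Markov on $\mathcal T$, because its mass function depends only on $(z_u,z_v)$.

The counts in $A$ converge to independent Poisson variables with means $t\nu(z)$. For $z\in A$, the product formula for the fit gives $n\hat Q(z)=N(A)\nu(z)(1+o_P(1))$. These cells thus contribute $Y_t$ in the limit.

Condition on the counts in $A$, and let $E_z$ be the fitted counts computed from the other observations alone. For $z\notin A$, the vertex and edge counts in the product formula are of order $n$. They change by $O(1)$ when the observations in $A$ are removed. Hence $n\hat Q(z)-E_z=O_P(1)$.

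These differences sum to zero over $A^c$, because both fits reproduce their edge marginals. Since $N_z/E_z\to1$ in probability,

$$\sum_{z\notin A}N_z\log\frac{E_z}{n\hat Q(z)}=o_P(1).$$

Up to $o_P(1)$, the cells of $A^c$ therefore contribute the likelihood ratio statistic of the tree model restricted to $A^c$. That model has $m+1$ fewer cells and one fewer parameter, and it contains the uniform distribution on $A^c$. By Wilks' theorem [24], its statistic converges to $\chi^2_{d-m}$.

The full statistic converges to $\chi^2_{d-m}+Y_t$. The portmanteau theorem and Lemma II.2 finish the proof. ∎
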